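\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\newcommand{\e}{\epsilon}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Look}{\textsc{Look}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Resolve}{\textsc{Resolve}}
\newcommand{\Survey}{\textsc{Survey}}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\Dominate}{\textsc{Dominate}}

\title{Stochastic Online Learning with Feedback Graphs:\\
Dimension-Free Regret and the Exponent $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic online learning with a feedback graph and ask how large the finite-time regret can be when the asymptotic regret is small, whatever the number $K$ of arms. Let $c^*$ be the asymptotic constant of the instance, $\Dm$ its smallest gap, and $B=c^*+1/\Dm$. We give a polynomial-time algorithm with regret $O(c^*\log T)+B^{\sqrt2}\,\mathrm{polylog}(KB)$ on every undirected graph and every instance with a unique optimal arm, and we prove that the exponent $\sqrt2$ cannot be lowered. Earlier guarantees can be of order $B^2$ or larger. We also show that the optimal exponent is $4/3$ when the optimal mean is known, and $2$ when the graph is directed.
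\end{abstract}

\section{Introduction}

In online learning with a feedback graph \citep{MS11}, a learner repeatedly plays one of $K$ arms, collects its reward, and sees the rewards of its neighbors in a known graph. The learner can therefore examine a doubtful arm by playing a good arm next to it. To do so, it must first find out which of the neighbors are good.

For stochastic rewards, \citet{CKLB12} bounded the regret in terms of clique covers. \citet{CHK16} and \citet{LTW20} obtained bounds in terms of independent sets. \citet{BES14} used dominating sets, and proved an asymptotic lower bound of order $c^*\log T$, where $c^*$ is the value of a covering linear program. This rate is attained by the algorithms of \citet{WGS15}, \citet{LCWL20} and \citet{APCSS22}, with additive terms that grow polynomially with $K$.

The work closest to ours is that of \citet{MMZ22}. They compared the finite-time regret with $c^*\log T+1/\Dm$, where $\Dm$ is the smallest gap, and found a graph on which every algorithm loses a factor $\widetilde\Omega(K^{1/8})$. They then introduced a horizon-free complexity $d^*$ and an algorithm whose regret is governed by $c^*\log T+d^*$. Their results indicate that the additive term is not a simple function of $c^*$ and $\Dm$.

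Among other related work, \citet{WF23} developed a non-asymptotic theory of instance optimality for general decision problems, in which a separate complexity measure describes the cost of learning the optimal allocation. \citet{ACDK15} and \citet{KC23} studied the worst-case regret with feedback graphs, and \citet{RHCS22} combined adversarial guarantees with stochastic ones based on independent sets. Bandits with a known optimal mean were studied by \citet{BPR13} and \citet{GMS19}.

The constant $c^*$ is attractive because it can be small on a very large graph. This suggests a question that, to our knowledge, has not been considered. Even if $B=c^*+1/\Dm$ does not determine the additive term, \emph{which power of $B$ bounds it on all graphs at once?} We show that the answer is $\sqrt2$. We give an algorithm with regret
\[
O(c^*\log T)+B^{\sqrt2}\,\mathrm{polylog}(KB)
\]
(Theorem~\ref{thm:upper}) and a matching lower bound (Theorem~\ref{thm:lower}). In contrast, every algorithm that matches $c^*\log T+d^*$ has regret close to $B^2$ on some instances (Corollary~\ref{cor:dstar}). We then determine the exponent in two related scenarios. It is $4/3$ if the optimal mean is known (Theorem~\ref{thm:known}), and $2$ for directed graphs with self-loops (Theorem~\ref{thm:directed}).

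Our main contribution is the algorithm. It rests on the observation that the cheap arms used by the optimal allocation must themselves be observed by that allocation. They therefore admit a short description, which can be learned from a random sample.

\section{Learning scenario}

The arms are the $K\ge2$ vertices of a known undirected graph $G=(V,E)$ with all self-loops. We write $N_i\ni i$ for the neighborhood of $i$, and $N(S)=\bigcup_{i\in S}N_i$. A set $D\subseteq V$ \emph{dominates} $S$ if $S\subseteq N(D)$. In round $t$ the learner plays $i_t$ and observes $r_{t,i}$ for all $i\in N_{i_t}$. The vectors $r_t$ are i.i.d., and $r_{t,i}$ is $1$-sub-Gaussian with mean $\mu_i\in[0,1]$. In the lower bounds, the rewards are independent Gaussians of unit variance.

We assume that the optimal arm $i^*$ is unique. Let $\mu^*=\mu_{i^*}$, $\Delta_i=\mu^*-\mu_i$ and $\Dm=\min_{i\ne i^*}\Delta_i$. The regret is $\Reg(T)=\mathbb E\sum_{t\le T}\Delta_{i_t}$. The asymptotic constant is
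\begin{equation}\label{eq:lp}
c^*=\min_{x\in\mathbb R_+^K}\ \langle x,\Delta\rangle\qquad\text{s.t.}\quad\sum_{j:\,i\in N_j}x_j\ge\frac1{\Delta_i^2}\quad\forall i\ne i^*,\tag{LP1}
\end{equation}
and we set
\[
B=c^*+1/\Dm\ \ge 1 .
\]
Since $x_{i^*}$ is free of cost, we always take an optimal solution with $x_{i^*}=1/\Dm^2$. It satisfies
\begin{equation}\label{eq:mass}
\|x\|_1\le c^*/\Dm+1/\Dm^2\le B^2 .
\end{equation}
We write $\log$ for the logarithm in base two and $a\vee b=\max(a,b)$. We use the following theorem of \citet{Chv79}: for a weighted set cover problem on at most $K$ elements, the greedy cover weighs at most $1+\ln K$ times as much as any fractional cover.

\section{Sub-optimality of previous guarantees}

The complexity $d^*$ of \citet{MMZ22} is the largest value, over the powers of two $\e\in[\Dm,1]$, of
\begin{equation}\label{eq:lp2}
\min_{x\in\mathbb R_+^K}\ \sum_j x_j(\Delta_j\vee\e)\qquad\text{s.t.}\quad\sum_{j\in N_i}x_j\ge\frac1{\e^2}\quad\text{whenever }\Delta_i\le2\e.\tag{LP2}
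\end{equation}
Four times the solution of \eqref{eq:lp} is feasible here, so $d^*\le4B^2$ by \eqref{eq:mass}.

\textbf{A subdivided star.} This estimate can be tight. Join a hub of mean $1$ to arms $a_1,\dots,a_n$ of mean $1-n^{-1/2}$, where $n\ge4$, and join each $a_i$ to a leaf $u_i$ of mean $0$. The hub observes the $a_i$ for free, and $a_i$ observes $u_i$ cheaply. Hence $c^*=\sqrt n$ and $B=2\sqrt n$. On the other hand, \eqref{eq:lp2} with $\e=1/2$ gives $d^*\ge2n=B^2/2$. The number of arms, the independence number and the domination number are also at least $B^2/4$. Thus no guarantee that is linear in one of these quantities improves on $B^2$.

\section{Dimension-free finite-time bounds}

\begin{definition}\label{def:exp}
An exponent $\kappa\ge1$ is \emph{achievable} if there are a constant $C$ and an algorithm such that, for all graphs, all instances and all $T\ge2$,
\[
\Reg(T)\le C\,c^*\log T+C\,B^\kappa\log^C(KB).
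\]
\end{definition}

Both the term $1/\Dm$ in $B$ and a logarithmic dependence on $K$ are needed. On a complete graph $c^*=0$, while the regret can be of order $\log(K)/\Dm$ \citep{MG19}. The construction of \citet{MMZ22}, taken with its largest admissible gaps, excludes $\kappa<10/9$.

The following informal argument explains the value $\sqrt2$. By \eqref{eq:mass}, exploring an instance of complexity $B$ can take $B^2$ rounds, spent on arms that look nearly optimal. If a much better arm is hidden somewhere, these rounds cost $B^2$. This loss is acceptable only if the instance with the hidden arm has complexity at least $B^{2/\kappa}$. The learner must therefore first exclude the instances of smaller complexity, which can cost $B^{2/\kappa}$. It can afford this only if $2/\kappa\le\kappa$.

Section~\ref{sec:lower} turns this into a lower bound. An upper bound faces a second obstacle, since the learner must also find the nearly optimal arms. We show that this task costs at most about $B^{4/3}$, which is smaller than $B^{\sqrt2}$.

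\section{Algorithm and regret upper bounds}

We first describe the idea, ignoring logarithms. Suppose that $\mu^*$ is known and that the gaps are rounded up to $h=\Dm$. We wish to observe $1/\e^2$ times each arm of a set $S$ whose gaps are at most $\e$. Rounding \eqref{eq:lp} shows that all arms with gap at most $\e$ are dominated by a set $D_\e$ of total gap at most $B\e^2$. Playing $D_\e$ would cost only $B$, but the learner does not know this set.

Split $D_\e$ at a threshold $\delta$. At most $B\e^2/\delta$ of its members have a gap above $\delta$. The others are dominated by $D_\delta$, which has at most $B\delta^2/h$ members. For $\delta=(\e^2h)^{1/3}$ these two numbers have a common value $k$. So $O(k)$ arms suffice to observe $D_\e$, even when $D_\e$ is much larger. Such a set of arms can be learned from about $k$ random members of $S$, at a cost of about $k/\e=B(\e/h)^{1/3}$. This requires knowing the gaps of the neighbors of the sample. We obtain them by a recursive call at a finer scale, where the cost is lower.

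The generalization step is the counting argument of \citet{BEHW87}; covering a random sample of the elements is also a known technique for set cover \citep{DIMV14}. Observing an arm through a better neighbor goes back to the \textsc{ucb-maxn} algorithm of \citet{CKLB12}. Our outer loop estimates an allocation and then tests it, as in \citet{LS17}, over epochs whose lengths are repeatedly squared \citep[see][]{BK18}.

\subsection{Algorithm}

Epoch $r=0,1,\dots$ lasts $\tau_r=2^{\ell_r}$ rounds, where $\ell_r=2^r(\lceil\log K\rceil+4)$. Within an epoch we drop the index $r$. Note that $K<\tau$ and $1+\ln K\le\ell$. The notation $\tO$ hides a universal constant times a fixed power of $\ell$.

Let $\hat r_{i,n}$ be the average of the first $n$ observations of arm $i$ in the current epoch. The interval $[L_i,U_i]$ is the intersection of $[0,1]$ with all the intervals $\hat r_{i,n}\pm4\sqrt{\ell/n}$ available so far. Its width is $w_i=U_i-L_i$. The intervals are \emph{valid} if they contain the means. If one becomes empty, the learner plays arm $1$ for the rest of the epoch.

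For a power of two $\e\le1$, the instruction $\Look(j,\e)$ plays arm $j$ for $1024\ell/\e^2$ rounds. Afterwards $w_i\le\e/4$ for all $i\in N_j$. Applied to a set, $\Look$ is executed for each member.

\paragraph{The search.}
The main subroutine is $\Search(v,h,b,\lambda)$. It takes a reference value $v\in[0,1]$, a precision $h\in[2^{-\ell},1]$, a budget $b\ge1/h$ and a step $\lambda\ge(20\ell)^3$, where $h$ and $\lambda$ are powers of two. During a search we write
\[
g_i=(v-\mu_i)\vee h,\qquad \bar g_i=(v-L_i)\vee h .
\]
The first quantity is fixed and unknown. The second is its current upper estimate. Arm $i$ is \emph{resolved} if $w_i\le\bar g_i/2$. The search consists of the call $\Resolve(V,1)$ to the following procedures.

\medskip\noindent$\Resolve(X,\eta)$. For $\e=\eta,\eta/2,\dots,h$, call $\Cover(\{i\in X: i\text{ is unresolved and }\bar g_i\le\e\},\e)$.

\medskip\noindent$\Survey(Z,\e)$. Call $\Look(Z,\e/\lambda)$, then $\Resolve(N(Z),\e/\lambda)$.

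\medskip\noindent$\Dominate(A,\e,k)$. Start with $R=A$ and $H=\emptyset$. Perform the following trial $M=\lceil64k\ell\rceil$ times, stopping early if $R$ is empty.
\begin{enumerate}[nosep]
\item Draw $a$ uniformly from $R$ and call $\Look(a,\e)$.
\item If some $j\in N_a$ satisfies $\bar g_j\vee\e\le4k\e\,|N_j\cap R|/|R|$, add one such $j$ to $H$ and remove $N_j$ from $R$.
\end{enumerate}
If $R$ ends up empty, let $Y=\emptyset$. Otherwise, let $Y$ consist of $64\ell$ independent uniform draws from the list of the $M$ arms drawn. Return $(H,Y)$.

\medskip\noindent$\Cover(S,\e)$. If $\e\le\lambda^3h$, compute $(H,Y)=\Dominate(S,\e,b\e^2/h)$, call $\Look(H,\e)$ and $\Look(Y,h)$, and return. Otherwise, set
\[
\delta=(\e^2h)^{1/3},\qquad k=b\e^2/\delta=b\delta^2/h,
\]
and perform the following pass $\ell$ times, stopping early if $S$ is empty.
\begin{enumerate}[nosep]
\item Set $n=|S|$. Let $Z$ consist of $\lceil64k\ell^2\rceil$ independent uniform draws from $S$. Call $\Survey(Z,\e)$.
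\item Set $A=\{j\in N(Z):\bar g_j\le2\delta\}$ and $(H,Y)=\Dominate(A,\e,4k)$. Call $\Survey(H\cup Y,\e)$.
\item While some $j\in V$ satisfies $\bar g_j\le8b\e^2|N_j\cap S|/n$, call $\Look(j,\e)$ and remove $N_j$ from $S$.
\end{enumerate}

\paragraph{An epoch.}
The intervals are \emph{decisive} if there is an arm $\hat\imath$ such that
\[
\hat\Delta_i:=L_{\hat\imath}-U_i>0\quad\text{and}\quad\hat\Delta_i\ge w_i\vee w_{\hat\imath}\qquad\text{for all }i\ne\hat\imath .
\]
As soon as this happens, the learner stores the \emph{certificate} $(\hat\imath,\hat\Delta)$, with $\hat\Delta_{\hat\imath}=0$, and plays $\hat\imath$ for the rest of the epoch. Until then it executes the steps below, where $\theta=\sqrt2-1$. The end of the epoch interrupts any step.
\begin{enumerate}[label=(\Alph*)]
\item If the previous epoch produced a certificate, let $\hat x$ solve \eqref{eq:lp} for its gaps. Round each $2048\ell\hat x_j$ up or down to an integer, independently and without bias, and play $j$ that many times. Abandon this step after $\tau/2$ rounds.
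\item Run the phases $W=1,2,4,\dots,\tau$. In phase $W$, for each $h=1,\frac12,\frac14,\dots$ with $Wh^{\sqrt2}\ge1$, call $\Search(v,h,Wh^\theta,\lambda)$ nine times. Here $v=\max_iL_i$ is recomputed before each call, and $\lambda$ is $(20\ell)^3h^{-1/25}$ rounded up to a power of two.
\item Play arm $1$.
\end{enumerate}

\subsection{Regret bound}

We first bound the resources used by a search. Define the \emph{length} of $\Look(j,\e)$ to be $1/\e^2$, and its \emph{charge} to be $\bar g_j/\e^2$, evaluated at the time of the call.

\begin{lemma}\label{lem:cost}
Every search has total charge $O(\ell^3\lambda^2\,b\,h^{-1/3})$ and total length $O\big(\ell^3(2\ell^2)^{1+\log_\lambda(1/h)}\,b/h\big)$.
\end{lemma}

This holds whether or not the budget suits the instance. To state when it does, call arm $j$ \emph{high} if $\mu_j\ge v+2h$, and call arm $i$ \emph{marked} if $N_i$ contains a high arm. A search is \emph{adequate} if, for every real $\e\ge h$, the unmarked arms with $g_i\le\e$ are dominated by a set $D_\e$ with
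\begin{equation}\label{eq:adequate}
\sum_{j\in D_\e}g_j\le b\e^2 .
\end{equation}
In Appendix~\ref{app:good} we define an event of probability at least $1-\tau^{-3}$ on which the intervals are valid and the random draws of the learner behave typically. On this event we call the epoch \emph{good}.

\begin{lemma}\label{lem:search}
In a good epoch, every completed adequate search ends with all arms resolved or with $\max_iL_i\ge v+h$.
\end{lemma}

The charge measures regret relative to $v$. Each round costs a further $\mu^*-v$, which the learner cannot see. Phase $W$ has charge $\tO(W)$ and length $\tO(W^{\sqrt2})$. Lemma~\ref{lem:search} implies that $\mu^*-v=\tO((B/W)^{1/\theta})$ during this phase. Since $1/\theta>\sqrt2$, the unseen regret remains $\tO(B^{\sqrt2})$, and we obtain the next lemma.

\begin{lemma}\label{lem:epoch}
In a good epoch, the regret incurred outside step (A) is $\tO(B^{\sqrt2})$. There is a universal constant $C_0$ such that every good epoch with $\tau\ge C_0(KB)^5$ produces a certificate.
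\end{lemma}

From then on, with high probability, step (A) alone renews the certificate, at a cost of $O(\ell c^*)$ per epoch.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every undirected graph, every instance and every $T\ge2$, the algorithm satisfies
\[
\Reg(T)\le C\,c^*\log T+C\Big(c^*+\frac1{\Dm}\Big)^{\sqrt2}\log^C(KB).
\]
The algorithm is given only $G$, and it runs in time polynomial in $K$ and $T$.
\end{theorem}

The proofs are in Appendix~\ref{app:upper}.

\section{Regret lower bounds}\label{sec:lower}

We use a simplified form of the reinforced wheel of \citet{MMZ22} and follow their division into two cases, with different means and parameters. Let $m$ be a positive multiple of $8$, let $p\ge1$, and put $n=mp$. The graph $G_{m,p}$ has a hub, spokes $a_1,\dots,a_n$ and rim arms $u_1,\dots,u_n$. Each $a_i$ is adjacent to the hub and to $u_i$. The rim is partitioned into $m$ cliques of size $p$.

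In the instance $\mu^0$, the hub has mean $\frac12$, the spokes have mean $\frac12-n^{-1/2}$, and the rim has mean $0$. The instance $\mu^i$ is obtained by raising the mean of $u_i$ to $1$.

\begin{lemma}\label{lem:wheel}
We have $\sqrt n\le B(\mu^0)\le5\sqrt n$, and $m/2\le B(\mu^i)\le m+3$ for $i\ge1$. At $T=n/8$, every algorithm has regret at least $m/16$ on $\mu^0$ or regret at least $n/32$ on some $\mu^i$.
\end{lemma}

The two cases are balanced when $n$ is of order $m^{\sqrt2}$.

\begin{theorem}\label{thm:lower}
For every $B_0$ there are an undirected graph and a horizon $T$ with the following property. For every algorithm there is an instance with $B\ge B_0$, $K\le17B^2$, $T\le B^2$ and
\[
\Reg(T)\ge B^{\sqrt2}/256 .
\]
Consequently, $\kappa$ is achievable if and only if $\kappa\ge\sqrt2$.
\end{theorem}

Another choice of $p$ shows that an algorithm must give up matching $d^*$ in order to achieve any exponent below $2$.

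\begin{corollary}\label{cor:dstar}
Suppose that an algorithm satisfies $\Reg(T)\le C(c^*+d^*)\log^C(KT/\Dm)$ for all graphs, instances and horizons. Then there are instances with arbitrarily large $B$, and with $K,T=O(B^2)$, on which its regret is $\Omega(B^2/\log^{C+1}B)$.
\end{corollary}

The same graph shows why we assume a unique optimal arm. If the spokes are given mean $\frac12$, the regret bounds of Lemma~\ref{lem:wheel} still hold, while $\mu^0$ has $c^*=0$ and smallest positive gap $\frac12$. Taking $p$ to be a large power of $m$ then excludes every exponent.

\section{Characterizing the exponent in related scenarios}

The lower bounds of \citet{MMZ22} and of Theorem~\ref{thm:lower} confuse instances with different optimal means. One may therefore suspect that revealing $\mu^*$ brings the exponent down to $1$. It does not. What remains is the cost of the search, for which Lemma~\ref{lem:cost} is tight.

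\begin{theorem}\label{thm:known}
Suppose that the learner is given $\mu^*$. There is an algorithm with $\Reg(T)\le CB^{4/3}\log^C(KB)$ for all undirected graphs, instances and horizons, where $C$ is universal. Conversely, for every integer $q\ge3$ there is a graph with $2q^7$ arms on which every algorithm has $\Reg(q^7)\ge q^4/64$ for some instance with $\mu^*=1$ and $q^3\le B\le3q^3$. The optimal exponent is thus $4/3$.
\end{theorem}

Our search uses the symmetry of the graph: playing an arm reveals every arm that could observe it. In a directed graph with self-loops, let $N_j\ni j$ be the set observed when $j$ is played, so that \eqref{eq:lp} still defines $c^*$. For long horizons, the minimax regret on such graphs is given by the independence number, up to logarithms, just as in the undirected case \citep{ACDK15}. For our question, the direction of the edges changes the exponent.

\begin{theorem}\label{thm:directed}
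For directed graphs with self-loops, $\kappa$ is achievable if and only if $\kappa\ge2$. This holds whether or not the learner is given $\mu^*$.
\end{theorem}

\section{Conclusion}

We determined which power of $c^*+1/\Dm$ controls the finite-time regret on all feedback graphs:
\begin{center}
\begin{tabular}{lcc}
\toprule
& $\mu^*$ unknown & $\mu^*$ known\\
\midrule
Undirected graphs & $\sqrt2$ & $4/3$\\
Directed graphs with self-loops & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Our results settle the exponents only. The power of the logarithm in Theorem~\ref{thm:upper} is large, about sixty as the proof is written, because of the depth of the recursion. A search without recursion might lead to a practical algorithm. It would also be interesting to know whether $\sqrt2$ remains the answer with a set $I^*$ of optimal arms, once $B$ is replaced by $c^*+|I^*|/\Dm$.

\appendix

\section{Regret upper bound proofs}\label{app:upper}

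During a search, $\bar g_i\in[h,1]$ and $w_i$ never increase. A resolved arm stays resolved, since any decrease of $\bar g_i$ comes with at least the same decrease of $w_i$. Because $bh\ge1$, every value of $k$ used by the procedures is at least $1$. We will also use three facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item If $w_i\le\e/4$, then $i$ is resolved or $\bar g_i<\e/2$. In particular, $w_i\le h/4$ implies that $i$ is resolved.
\item With valid intervals, $g_i\le\bar g_i\le g_i+w_i$. Hence a resolved arm has $\bar g_i\le2g_i$.
\item With valid intervals, a resolved high arm $j$ has $L_j\ge v+h$. Indeed $g_j=h$, so $w_j\le h$ by (F2).
\end{enumerate}

\subsection{Good epochs}\label{app:good}

A \emph{witness} for a call $\Dominate(A,\e,k)$ is a set $D$ that dominates the unmarked arms of $A$ and satisfies $\sum_{j\in D}(g_j\vee\e)\le k\e$.

\begin{lemma}\label{lem:dominate}
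Every call $\Dominate(A,\e,k)$ satisfies $\sum_{j\in H}(\bar g_j\vee\e)\le4k\ell\e$, and so $|H|\le4k\ell$. Say that the call \emph{fails} if it has a witness and is completed with valid intervals, but $H$ does not dominate $A$ and $Y$ contains no marked arm. Given the history before the call, it fails with probability at most $\tau^{-9}$.
\end{lemma}

\begin{proof}
The fractions $|N_j\cap R|/|R|$ removed in the successive trials sum to at most $\sum_{s\le|A|}1/s\le\ell$. This gives the first claim.

Fix a witness $D$. In a given trial, call $j\in D$ \emph{efficient} if $g_j\vee\e\le2k\e|N_j\cap R|/|R|$. The other members of $D$ together dominate at most
\[
\sum_{j\in D}\frac{|R|\,(g_j\vee\e)}{2k\e}\le\frac{|R|}2
\]
arms of $R$. So, with conditional probability at least $1/2$, the drawn arm $a$ is marked or has an efficient neighbor. Call such a trial \emph{lucky}, and count trials that are not performed as lucky. By the Azuma--Hoeffding inequality, at least $M/4$ trials are lucky, except with probability $e^{-M/8}\le e^{-8\ell}$.

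Suppose that the intervals are valid and that $a$ has an efficient neighbor $j$. After $\Look(a,\e)$ we have $\bar g_j\vee\e\le2(g_j\vee\e)$ by (F2), so the trial adds an arm to $H$. This happens at most $4k\ell\le M/16$ times. Therefore, if $R$ is not emptied and $M/4$ trials are lucky, at least $3M/16$ trials drew a marked arm. In that case $Y$ contains no marked arm with probability at most $(13/16)^{64\ell}\le e^{-12\ell}$. Finally, $e^{-8\ell}+e^{-12\ell}\le\tau^{-9}$.
\end{proof}

Next, consider a pass of $\Cover(S,\e)$ in an adequate search, and suppose that the intervals are valid when the pass begins. Then $g_u\le\e$ for all $u\in S$. Before $Z$ is drawn, fix a set $D_\e$ as in \eqref{eq:adequate}, and an arm $\pi(u)\in D_\e\cap N_u$ for each unmarked $u\in S$. Let
\[
D'=\{j\in D_\e:g_j>\delta\},\qquad\text{so that}\quad|D'|\le b\e^2/\delta=k .
\]
Consider the pairs $(H,P)$ with $H\subseteq V$, $|H|\le16k\ell$ and $P\subseteq D'$. Such a pair \emph{explains} $u\in S$ if $u$ is unmarked and $\pi(u)\in N(H)\cup P$. We say that the sample $Z$ \emph{fails} if some pair explains all of $Z$ but fewer than $3n/4$ arms of $S$.

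There are at most $(K+1)^{16k\ell}2^k\le2^{17k\ell^2}$ pairs. Hence the conditional probability that $Z$ fails is at most
\begin{equation}\label{eq:occam}
2^{17k\ell^2}(3/4)^{64k\ell^2}\le2^{-9k\ell^2}\le\tau^{-9}.
\end{equation}

\begin{definition}
An epoch is \emph{good} if its intervals are always valid, no call to $\Dominate$ fails, no sample fails, and the rounding in step (A), if any, schedules at least half the expected number of observations of each arm.
\end{definition}

\begin{lemma}\label{lem:good}
Given the earlier epochs, an epoch is good with probability at least $1-\tau^{-3}$.
\end{lemma}

\begin{proof}
The successive observations of an arm are i.i.d. Hence some interval is invalid with probability at most $2K\tau e^{-8\ell}\le2\tau^{-9}$. Each sample, and each call to $\Dominate$ on a nonempty set, is immediately followed by a play. So at most $\tau$ of them begin during the epoch, and by Lemma~\ref{lem:dominate} and \eqref{eq:occam} one of them fails with probability at most $\tau^{-8}$.

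In step (A), the scheduled number of observations of an arm is a sum of independent $\{0,1\}$-valued variables, with mean at least $2048\ell$. By the Chernoff bound, it is below half its mean with probability at most $e^{-256\ell}$. A union bound concludes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cost}}

We first show that one call $\Cover(S,\e)$, without its recursive calls to $\Resolve$, has
\begin{equation}\label{eq:own}
\text{charge }O\big(\ell^3\lambda^2b\,(\e/h)^{1/3}\big)\qquad\text{and}\qquad\text{length }O(\ell^3b/h).
\end{equation}
By construction, all arms of $S$ have $\bar g_i\le\e$.

Suppose that $\e\le\lambda^3h$, and put $k=b\e^2/h$. By Lemma~\ref{lem:dominate}, the trials and $\Look(H,\e)$ have charge $O(\ell k/\e)=O(\ell b\e/h)$ and length $O(\ell k/\e^2)=O(\ell b/h)$. The call $\Look(Y,h)$ has charge $O(\ell\e/h^2)$ and length $O(\ell/h^2)$. These obey the same bounds, because $b\ge1/h$. Since $\e/h\le\lambda^2(\e/h)^{1/3}$, we obtain \eqref{eq:own}.

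Suppose now that $\e>\lambda^3h$. Then $\lambda^2h<\delta<\e/\lambda$. In one pass, steps 1 and 2 execute $\Look$ on $O(k\ell^2)$ arms, counted with repetition, at precision $\e$ or $\e/\lambda$. The values $\bar g_j$ of these arms sum to $O(k\ell^2\e)$. For $H$ this follows from Lemma~\ref{lem:dominate}, and all the other arms have $\bar g_j\le\e$. These two steps therefore have
\[
\text{charge }O(\ell^2\lambda^2k/\e)=O\big(\ell^2\lambda^2b(\e/h)^{1/3}\big),\qquad
\text{length }O(\ell^2\lambda^2b/\delta)=O(\ell^2b/h).
\]
In step 3, the removed sets are disjoint subsets of a set of size $n$, so the chosen arms satisfy $\sum\bar g_j\le8b\e^2$. The charge is at most $8b$ and, since $\bar g_j\ge h$, the length is at most $8b/h$. Summing over the $\ell$ passes gives \eqref{eq:own}.

It remains to sum over the tree of calls to $\Cover$. A call at scale $\e$ has at most $2\ell$ children at each of the scales $\e/\lambda,\e/(2\lambda),\dots,h$. Since $\sum_{s\ge0}2^{-s/3}<5$, the cube roots of the scales of its children sum to at most $10\ell(\e/\lambda)^{1/3}\le\e^{1/3}/2$. The cube roots of the scales of the top-level calls sum to at most $5$. So the sum over all calls is at most $10$, which proves the bound on the charge.

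There are at most $\ell+1$ top-level calls, and each call has at most $2\ell^2$ children. A call at depth $s$ has scale at most $\lambda^{-s}$, so $s\le\log_\lambda(1/h)$. The number of calls is thus at most $(2\ell^2)^{1+\log_\lambda(1/h)}$, which proves the bound on the length.\qed

\subsection{Proof of Lemma~\ref{lem:search}}

Suppose that the search ends with $\max_iL_i<v+h$. By (F3), no high arm is ever resolved. Therefore
\begin{equation}\label{eq:unmarked}
\text{an arm whose neighbors are all resolved is unmarked.}
\end{equation}
We prove the following claim by induction on $\e=h,2h,\dots,1$: \emph{every call $\Cover(S,\e)$ ends with $w_i\le\e/4$ for all arms $i$ of its input set.}

We first note a consequence of the claim for the scales up to $\eta$. Suppose that $\Resolve(X,\eta)$ is called when every arm of $X$ is resolved or has $\bar g_i\le\eta$. By (F1), after the iteration at scale $\e$, every arm of $X$ is resolved or has $\bar g_i<\e/2$. After the scale $h$, all of $X$ is resolved. In particular, the claim implies the lemma. It also implies, again by (F1), that $\Survey(Z,\e)$ resolves $N(Z)$, and this uses only the scales up to $\e/\lambda$.

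\emph{Case $\e\le\lambda^3h$.} Since $g_j\vee\e\le(\e/h)g_j$, the set $D_\e$ is a witness for the call to $\Dominate$. The call $\Look(Y,h)$ resolves $N(Y)$, so $Y$ has no marked arm by \eqref{eq:unmarked}. As the call does not fail, $H$ dominates $S$, and $\Look(H,\e)$ gives the claim.

\emph{Case $\e>\lambda^3h$.} An arm leaves $S$ only after its width is at most $\e/4$. Since $K<2^\ell$, it suffices to show that each pass at least halves $|S|$.

After step 1, the set $N(Z)$ is resolved, so $Z$ has no marked arm. The arms of $A$ have $g_j\le2\delta$, and
\[
\sum_{j\in D_{2\delta}}(g_j\vee\e)\le\frac\e h\cdot4b\delta^2=4k\e .
\]
Thus $D_{2\delta}$ is a witness for the call in step 2. The second survey resolves $N(H\cup Y)$, so $Y$ has no marked arm. It follows that $H$ dominates $A$. Moreover, $|H|\le16k\ell$.

Let $P=D'\cap N(Z)$, and take $z\in Z$. The arm $\pi(z)$ lies in $N(Z)$, and so was resolved in step 1. If $g_{\pi(z)}>\delta$, then $\pi(z)\in P$. Otherwise $\bar g_{\pi(z)}\le2\delta$ by (F2), so $\pi(z)\in A\subseteq N(H)$. Hence $(H,P)$ explains all of $Z$. As the sample does not fail, this pair explains at least $3n/4$ arms $u\in S$. For each of them, $\pi(u)\in N(H)\cup P$ is resolved.

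When step 3 ends, every resolved $j\in D_\e$ satisfies
\[
|N_j\cap S|<\frac{n\bar g_j}{8b\e^2}\le\frac{ng_j}{4b\e^2}.
\]
By \eqref{eq:adequate}, at most $n/4$ explained arms remain in $S$. There are at most $n/4$ unexplained arms, so $|S|\le n/2$.\qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

We begin by relating adequacy to \eqref{eq:lp}.

\begin{lemma}\label{lem:adequate}
Let $\rho=\mu^*-v$. Suppose that $0\le\rho\le8h$, that $\rho\ge4h$ or $h\le\Dm$, and that $b\ge81\ell c^*+1/h$. Then the search is adequate.
\end{lemma}

\begin{proof}
Every arm satisfies $\Delta_i\le g_i+\rho\le9g_i$. Let $j\ne i^*$ be an arm that is not high. Then $\Delta_j\ge v-\mu_j$. Also $\Delta_j\ge h$, because $\Delta_j>\rho-2h$ and $\Delta_j\ge\Dm$. Hence $g_j\le\Delta_j$.

Fix $\e\ge h$, and let $X$ be the set of unmarked arms outside $N_{i^*}$ with $g_i\le\e$. The set $N(X)$ contains neither $i^*$ nor a high arm. If $x$ solves \eqref{eq:lp}, the restriction of $81\e^2x$ to $N(X)$ is a fractional cover of $X$. Its weight with respect to $g$ is at most $81\e^2c^*$. By Chv\'atal's theorem, $X$ is dominated by a set of weight at most $81\ell\e^2c^*$. We obtain $D_\e$ by adding $i^*$, whose weight is $h\le\e^2/h$.
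\end{proof}

Fix a good epoch, and let $\rho=\mu^*-\max_iL_i\in[0,1]$. This quantity never increases. Let $h_*$ be the largest power of two not exceeding $\Dm/9$, and put
\[
\beta=81\ell B\ \ge\ 81\ell c^*+1/h_* .
\]
Say that the precision $h$ is \emph{funded} in phase $W$ if $h\ge h_*$ and $Wh^\theta\ge\beta$. A funded precision satisfies $Wh^{\sqrt2}\ge1$, so the phase visits it. The funded precisions form an initial segment of $1,\frac12,\frac14,\dots$

\paragraph{Step 1: after the nine searches at a funded precision $h$, we have $\rho\le4h$.}
Before these searches, $\rho\le8h$. This is trivial for $h=1$, and otherwise follows by induction from the precision $2h$. Consider one of the searches that starts with $\rho\ge4h$. It is adequate by Lemma~\ref{lem:adequate}, and $i^*$ is high. By Lemma~\ref{lem:search} and (F3), it reduces $\rho$ by at least $h$. This proves the assertion.

\paragraph{Step 2: a phase in which $h_*$ is funded makes the intervals decisive.}
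We assume that the epoch does not end first. All nine searches at $h=h_*$ start with $\rho\le8h$, and so are adequate. At most eight of them can reduce $\rho$ by $h$. By Lemma~\ref{lem:search}, one of them ends with all arms resolved.

In that search, every $i\ne i^*$ has $v-\mu_i\ge\Dm-8h\ge h$. So the maximum defining $v$ was attained at $i^*$, which gives $L_{i^*}\ge v$ and $w_{i^*}\le h/2$. For $i\ne i^*$ we have $\bar g_i=v-L_i\ge h$, and thus
\[
L_{i^*}-U_i\ge\bar g_i-w_i\ge\bar g_i/2\ge w_i\vee w_{i^*}.
\]
The intervals are then decisive. Consequently, no phase is run beyond $W_*$, the smallest power of two that is at least $\beta h_*^{-\theta}$. Since $1/h_*\le18B$, we have $W_*=O(\ell B^{\sqrt2})$.

\paragraph{Step 3: the regret of a phase.}
Our choice of $\lambda$ gives $\log_\lambda(1/h)\le25$ and $\lambda^2h^{-1/3}=O(\ell^6h^{-31/75})$, and we have $31/75<\theta$. By Lemma~\ref{lem:cost}, a search in phase $W$ has charge $\tO(W)$. Since $1/h\le W^{1/\sqrt2}$, its length is
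\[
\tO(Wh^{\theta-1})=\tO\big(W^{1+(2-\sqrt2)/\sqrt2}\big)=\tO(W^{\sqrt2}).
\]
A phase contains $O(\ell)$ searches, and a unit of length corresponds to $1024\ell$ rounds. Let $\rho_W$ be the value of $\rho$ at the start of phase $W$. A play of arm $j$ in this phase costs $\Delta_j\le\bar g_j+\rho_W$. The regret of the phase is therefore
\begin{equation}\label{eq:phase}
\tO\big(W+\rho_WW^{\sqrt2}\big).
\end{equation}

We claim that $\rho_WW^{\sqrt2}\le8(2\beta)^{\sqrt2}$. This is clear if $W<2\beta$. Otherwise, the precision $1$ was funded in phase $W/2$, while $h_*$ was not, by Step 2. The smallest precision $h$ funded in that phase thus satisfies $(W/2)(h/2)^\theta<\beta$. By Step 1, and since $1/\theta=\sqrt2+1$,
\[
\rho_W\le4h\le8(2\beta/W)^{1/\theta}\le8(2\beta/W)^{\sqrt2}.
\]

\paragraph{Step 4: summation.}
At most $\ell+1$ phases are run, all with $W\le W_*$. By \eqref{eq:phase}, step (B) has regret $\tO(W_*+\beta^{\sqrt2})=\tO(B^{\sqrt2})$. Step (C) is reached only if $\tau<W_*$, and it then costs less than $W_*$. Valid decisive intervals give $\hat\imath=i^*$, so playing $\hat\imath$ costs nothing.

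Finally, step (B) lasts $\tO(W_*^{\sqrt2})=\tO(B^2)$ rounds. Any fixed power of $\ell$ is $O(\sqrt\tau)$. So, if $\tau\ge C_0(KB)^5$ with $C_0$ large enough, this duration is at most $\tau/2$, and also $W_*\le\tau$. Step (A) takes at most $\tau/2$ rounds, and Step 2 then yields a certificate.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Call a certificate \emph{correct} if $\hat\imath=i^*$ and $\Delta/3\le\hat\Delta\le\Delta$. Any certificate produced in a good epoch is correct, because
\[
\hat\Delta_i\le\Delta_i\le\hat\Delta_i+w_i+w_{i^*}\le3\hat\Delta_i .
\]

Suppose that step (A) uses a correct certificate, and let $x$ solve \eqref{eq:lp} for the true gaps. Then $9x$ is feasible for the estimated program, so
\[
\langle\hat x,\Delta\rangle\le3\langle\hat x,\hat\Delta\rangle\le27\langle x,\hat\Delta\rangle\le27c^*,
\qquad\|\hat x\|_1\le\frac{27c^*}{\Dm}+\frac9{\Dm^2}\le27B^2 .
\]
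The step thus has expected regret $O(\ell c^*)$, and it schedules at most $K+O(\ell B^2)$ rounds. After increasing $C_0$ if necessary, it is not abandoned when $\tau\ge C_0(KB)^5$. In a good epoch, it schedules at least $1024\ell/\Delta_i^2$ observations of each $i\ne i^*$, and at least $1024\ell/\Dm^2$ observations of $i^*$. These give
\begin{equation}\label{eq:widths}
w_i\le\Delta_i/4\quad(i\ne i^*),\qquad w_{i^*}\le\Dm/4 .
\end{equation}
Valid intervals satisfying \eqref{eq:widths} are decisive, since $L_{i^*}-U_i\ge\Delta_i/2$.

Let $r_0$ be the first epoch with $\tau_r\ge C_0(KB)^5$. Then $\ell_{r_0}=O(\log(KB))$. Let $\mathcal E_r$ be the event that epoch $r$ is good and that, if $r\ge1$, so is epoch $r-1$. For $r\ge1$ we have $\tau_r=\tau_{r-1}^2$. By Lemma~\ref{lem:good}, the expected regret of epoch $r$ outside $\mathcal E_r$ is at most $2\tau_r\tau_{r-1}^{-3}=2/\tau_{r-1}$, and it is at most $1$ for $r=0$. These terms sum to $O(1)$.

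On $\mathcal E_r$, step (A) is skipped or uses a correct certificate, so it contributes $O(\ell_rc^*)$ in expectation. If $r\le r_0$, the rest of the epoch costs $\tO(B^{\sqrt2})$ by Lemma~\ref{lem:epoch}. If $r>r_0$, the same lemma shows that a certificate is available. Step (A) then makes the intervals decisive, and the rest of the epoch costs nothing.

The numbers $\ell_r$ grow geometrically, and every epoch that begins by round $T$ has $\ell_r\le\ell_0\vee2\log T$. Summing over these epochs gives
\[
\Reg(T)\le O\big(c^*(\log T+\log K)\big)+B^{\sqrt2}\,\ell_{r_0}^{O(1)},
\]
which is the stated bound.

An epoch solves at most one linear program and makes $\tO(1)$ calls to $\Cover$, each of which takes time polynomial in $K$ and $\tau$. Since $\tau\le32K\vee T^2$, the running time is polynomial.\qed

\section{Regret lower bound proofs}

All our lower bounds use the same coupling. Run an algorithm in two environments with the same noise and the same internal randomness. The two runs make the same plays up to and including the first round in which they observe an arm whose mean differs between the environments.

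\subsection{Proof of Lemma~\ref{lem:wheel}}

In $\mu^0$ we have $\Dm=n^{-1/2}$. The hub observes the spokes for free, and weight $4$ on each spoke meets the constraints of the rim. Hence $c^*\le4\sqrt n$.

In $\mu^i$ we have $\Dm=1/2$, and the suboptimal rim arms have gap $1$. Put weight $4$ on the hub and weight $1$ on one arm of each clique, choosing $u_i$ in its own clique. This is feasible, so $c^*\le m+1$. Conversely, pick one arm in each of the other $m-1$ cliques. Their neighborhoods are disjoint, and each must receive weight $1$ at a price of at least $1/2$. So $c^*\ge(m-1)/2$. The bounds on $B$ follow.

Suppose that the regret on $\mu^0$ is less than $m/16$. Then the expected number of rim plays is less than $m/8$. A rim play observes $p$ rim arms, and any other play observes at most one. So the expected number of rim arms ever observed is at most $pm/8+T=n/4$. Some $u_i$ therefore remains unobserved with probability at least $3/4$. By the coupling, the same holds under $\mu^i$. On that event every round costs at least $1/2$, so the regret on $\mu^i$ is at least $3T/8\ge n/32$.\qed

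\subsection{Proof of Theorem~\ref{thm:lower}}

Take $p=\lceil m^{\sqrt2-1}\rceil$, so that $m^{\sqrt2}\le n\le2m^{\sqrt2}$. Then
\[
B(\mu^0)^{\sqrt2}\le(5\sqrt2)^{\sqrt2}\,m\le16m,\qquad B(\mu^i)^{\sqrt2}\le(m+3)^{\sqrt2}\le2n .
\]
In either case of Lemma~\ref{lem:wheel}, the regret is at least $B^{\sqrt2}/256$. For all these instances $n\le8B^2$. This gives $T\le B^2$ and $K=2n+1\le17B^2$, and shows that $B\to\infty$ as $m\to\infty$.

On these instances the bound of Definition~\ref{def:exp} is $B^\kappa\log^{O(1)}B$, so no $\kappa<\sqrt2$ is achievable. The converse is Theorem~\ref{thm:upper}.\qed

\subsection{Proof of Corollary~\ref{cor:dstar}}

Take $p=\lceil\log^{C+1}m\rceil$. The graph has a dominating set of size $m+1$. In $\mu^i$, only $\e\in\{\frac12,1\}$ enters the definition of $d^*$, so $d^*\le4(m+1)$. The assumed guarantee bounds the regret on each $\mu^i$ at $T=n/8$ by $O(m\log^Cm)=o(n)$. For large $m$, the first case of Lemma~\ref{lem:wheel} must therefore hold. The regret on $\mu^0$ is then at least $m/16\ge B(\mu^0)^2/(400p)$.\qed

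\section{Proofs for the related scenarios}

\subsection{Proof of Theorem~\ref{thm:known}}

\paragraph{Upper bound.}
We keep the epochs and the intervals. An epoch may now pass one arm to the next epoch. If the learner receives an arm $j$, it plays $j$ as long as $U_j\ge\mu^*$, and passes it on if this lasts for the whole epoch.

If it receives no arm, or once $U_j<\mu^*$, it calls $\Search(\mu^*,1/W,2W,\lambda)$ for $W=1,2,4,\dots,\tau$. Here $\lambda$ is $(20\ell)^3$ rounded up to a power of two. As soon as exactly one arm has $U_i\ge\mu^*$, the learner plays that arm for the rest of the epoch and passes it on. If the searches end first, it plays arm $1$ and passes nothing on.

Lemmas~\ref{lem:cost}, \ref{lem:search} and~\ref{lem:good} do not depend on how $v$ is chosen. Consider a good epoch. If $i^*$ is received, it is played throughout. A received arm $j\ne i^*$ is dropped once $w_j<\Delta_j$. This takes $O(\ell B^2)$ rounds and costs $O(\ell B)$.

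Since $v=\mu^*$, we have $\Delta_j\le\bar g_j$ for all $j$. By Lemma~\ref{lem:cost}, the search with parameter $W$ has regret $\tO(W^{4/3})$. Its length is at most its charge divided by $h$, which is $\tO(W^{7/3})$.

If $W\ge81\ell B$, then $h\le\Dm$, and the search is adequate by Lemma~\ref{lem:adequate}. No $L_i$ can reach $v+h$, so the search resolves all arms. Every $i\ne i^*$ then has $\bar g_i=\mu^*-L_i$, and so $U_i\le\mu^*-\bar g_i/2<\mu^*$. Thus only values $W=O(\ell B)$ are used, and the searches can end without an answer only if $\tau=O(\ell B)$.

A good epoch therefore costs $\tO(B^{4/3})$. If $\tau\ge C_0(KB)^5$ with $C_0$ large enough, then $\tO(B^{7/3})$ rounds fit in the epoch, and it passes on $i^*$. Define $r_0$ and $\mathcal E_r$ as in the proof of Theorem~\ref{thm:upper}. For $r>r_0$, epoch $r$ costs nothing on $\mathcal E_r$. The complements of the events $\mathcal E_r$ cost $O(1)$ in total, and the bound follows.

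\paragraph{Lower bound.}
Let $n=q^4$. Take disjoint cliques $Q_1,\dots,Q_n$ of size $q^3$. Give each of their arms $u$ its own additional neighbor $u'$, its \emph{partner}, and join all the partners into one clique. \emph{Block} $s$ consists of $Q_s$ and its partners.

Draw arms $j_s\in Q_s$ and an index $I\in[n]$, uniformly and independently. The means are
\[
\mu_{j_I}=1,\qquad\mu_{j_s}=1-q^{-1}\ \ (s\ne I),\qquad\mu_{u'}=1-q^{-3}\ \text{ for every partner},
\]
and $0$ for the remaining arms.

Put weight $1$ on each $j_s$ and weight $q^2$ on each $j_s'$. The partners receive total weight $q^6$, so this allocation is feasible for \eqref{eq:lp}. It costs at most $n/q+nq^2/q^3=2q^3$. Since $\Dm=q^{-3}$, we get $q^3\le B\le3q^3$.

Consider the \emph{reference run}, in which $j_I$ also has mean $1-q^{-1}$ but the algorithm is still told that $\mu^*=1$. This run is independent of $I$. Define the cost of a play in this run as one minus the mean of the arm played. Each cost lies in $[q^{-3},1]$. Let $\sigma$ be the first round at which the total cost reaches $n/32$. Then $\sigma\le q^7$, and the total cost at time $\sigma$ is at most $n/32+1\le n/16$.

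Block $s$ is \emph{opened} when $j_s$ is first observed, that is, at the first play in $Q_s\cup\{j_s'\}$. It is opened \emph{cheaply} if the plays in the block, up to and including that one, cost less than $1/4$ in total. In that case the opening play is $j_s$ or $j_s'$, and it is among the first $\lfloor q^3/4\rfloor$ plays in the block.

Up to the opening play, the reference run agrees with the run in which all of $Q_s$ has mean $0$. The latter run is independent of $j_s$. Each of its plays in block $s$ belongs to $\{j_s,j_s'\}$ with probability at most $q^{-3}$. So block $s$ is opened cheaply with probability at most $1/4$.

At most $4\cdot n/16$ blocks are opened by time $\sigma$ without being opened cheaply. Hence the expected number of blocks opened by time $\sigma$ is at most $n/2$. With probability at least $1/2$, block $I$ is not among them. On that event, the true run makes the same first $\sigma$ plays, none of which is $j_I$, and their gaps sum to at least $n/32$. The regret at time $q^7$, averaged over the instances, is thus at least $n/64$.\qed

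\subsection{Proof of Theorem~\ref{thm:directed}}

\paragraph{Upper bound.}
We keep the algorithm of Theorem~\ref{thm:upper} and replace step (B) by successive elimination. Start with $S=V$. For $\e=1,\frac12,\dots$, compute greedily, with unit weights, a set $H$ with $S\subseteq N(H)$. Call $\Look(H,\e)$, and remove from $S$ every arm with $\max_jL_j-U_i\ge\e$.

Suppose that the intervals are valid. Then $i^*$ is never removed. An arm removed at scale $\e$ has $w_i\le\e/4\le\Delta_i/4$. An arm that is kept has $\Delta_i<\e+w_i+w_{i^*}\le3\e/2$. So, when scale $\e$ begins, all arms of $S$ have $\Delta_i\le3\e$.

If $x$ solves \eqref{eq:lp}, then $9\e^2x$ together with unit weight on $i^*$ is a fractional cover of $S$. By \eqref{eq:mass} and Chv\'atal's theorem, $|H|\le\ell(9\e^2B^2+1)$. After the first scale $\e\le\Dm$, the widths satisfy \eqref{eq:widths}, and the intervals are decisive. The new step thus lasts $O(\ell^2B^2\log(2B))$ rounds, which also bounds its regret.

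This replaces Lemma~\ref{lem:epoch}. The rest of the proof of Theorem~\ref{thm:upper} does not use the symmetry of the graph, so $\kappa=2$ is achievable.

\paragraph{Lower bound.}
Let $n\ge8$ be a multiple of $4$. The arms are the pairs $(r,s)\in[n]^2$, and row $r$ is the set $\{r\}\times[n]$. Playing $(r,s)$ reveals rows $r$ and $s$. Draw $I$ uniformly from $[n]$. The arm $(I,I)$ has mean $1$, the rest of row $I$ has mean $1-n^{-1/2}$, and all other arms have mean $0$. In particular, $\mu^*=1$ for every $I$.

The optimal arm observes row $I$ for free, and unit weight on $(I,s)$ meets the constraints of row $s\ne I$. Hence $\sqrt n\le B\le2\sqrt n$.

In the environment where all means are $0$, at most $n/2$ rows are revealed during the first $T=n/4$ rounds. By the coupling, with probability at least $1/2$ the true run neither observes nor plays row $I$ in these rounds. So for some $I$ the regret is at least $n/8\ge B^2/32$. Since $K\le B^4$ and $T\le B^2$, no $\kappa<2$ is achievable.\qed

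\end{document}
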